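# PETRELS Recovers a Subspace from a Random Start with Polylogarithmically Many Entries per Vector

Claude

*Autonomous unpublished manuscript*

## Abstract

PETRELS is a standard algorithm for estimating and tracking a subspace from a stream of vectors with missing entries. Whether it recovers the subspace from a random start has remained open. We prove that it does, for every rank and without a spectral initialization, regularization or clipping. In dimension $n$, it suffices to observe a number of entries per vector that is polynomial in the rank, the coherence, the condition number and $\log n$. The error then decays geometrically to an explicit level set by the noise and by the motion of the subspace. For noiseless data, the total number of observed entries is nearly linear in $n$. We also show that almost sure global convergence is false: from an open set of starting points, the algorithm converges to a wrong subspace with probability at least one half.

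## 1 Introduction

Many data streams lie near a low-dimensional subspace and are only partially observed. PETRELS (Chi, Eldar and Calderbank, 2013) is one of the principal methods for this setting. It estimates the latent factors of each new vector by least squares. It then regresses every observed coordinate on these estimated factors by recursive least squares. It is thus a streaming form of alternating least squares.

For complete data, PETRELS essentially reduces to the PAST algorithm of Yang (1995), whose asymptotic behavior is well studied. For incomplete data, the available results concern either stationary points or a high-dimensional limit started from an informative estimate. The survey of Balzano, Chi and Lu (2018) describes this gap. Two obstacles account for it.

First, a random start has overlap of order $n^{-1/2}$ with the true subspace. When only polylogarithmically many entries are seen, subsampling perturbs the update by an inverse polylogarithmic amount. The perturbation is biased and nonlinear, and it is far larger than the initial signal.

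Second, the regressors are produced by the algorithm itself. They are determined only up to a change of basis, and that basis moves during learning. The $n$ regressions therefore have no fixed target, and each has its own random Gram matrix.

This leaves the following question.

*Does PETRELS, started at random, recover the subspace when almost all entries are missing?*

Our contributions are as follows.

1. **Recovery from a random start.** Theorem 3.5 proves geometric convergence with high probability, allowing for noise and for a moving subspace. To our knowledge, it is the first finite-sample recovery guarantee for PETRELS with missing data, from any initialization.

2. **A volume argument for the initial phase.** We show that the perturbation, although larger than the signal, has a small Lipschitz constant. The unperturbed recursion is gradient ascent on a convex function. It expands volume as long as some direction of the subspace is unlearned, so few starting points can remain in that state.

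3. **Failure of almost sure convergence.** Theorem 3.8 shows that the failure probability can be positive, even for noiseless, perfectly incoherent data of rank one.

### 1.1 Related Works

**PETRELS and streaming methods.** Mardani, Mateos and Giannakis (2015) prove convergence of a regularized variant to stationary points. Wang, Eldar and Lu (2018) derive limiting differential equations for a simplified variant in which all coordinates share one Gram matrix. Their limit keeps the observed fraction fixed, and it is informative when the initial overlap does not vanish. We treat the original recursion, a vanishing observed fraction and a random start. Among other methods, GROUSE (Balzano and Wright, 2015) and SNIPE (Eftekhari et al., 2019) have local linear rates. The debiased power method of Mitliagkas, Caramanis and Jain (2014) works from a random start, but its error decays only polynomially.

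**Alternating minimization.** The classical guarantees for matrix completion use a spectral initialization (Jain, Netrapalli and Sanghavi, 2013; Hardt, 2014). Lee and Stöger (2023) allow a random start for rank-one matrix sensing. Our counterexample uses a barrier of the kind described by Dai, Milenkovic and Kerman (2011). It also uses the averaging structure of rank-one updates, as in Gamarnik and Misra (2016).

**Techniques.** Jin et al. (2017) couple two trajectories to show that the set of points stuck near a saddle is thin. We also couple trajectories, but we bound a Jacobian over the whole initial phase. The square-root relation in Proposition 3.2 has an exact complete-data counterpart for Hebbian networks (Lipshutz and Lipshutz, 2026). Li, Han and Yu (2026) compare a regression on estimated factors with a target that follows the rotation of those factors. Proposition 3.4 uses this device with general changes of basis.

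**Notation.** We write $|\cdot|$ for the Euclidean or Frobenius norm and $\sigma_{\min}$ for the smallest singular value. The quantity $\operatorname{dist}(W,U)$ is the operator norm of the difference between the orthogonal projections onto the column spaces of $W$ and $U$.

## 2 Subspace Tracking from Incomplete Data

### 2.1 Observation Model

At time $t\ge1$, the data vector has entries
$$
x_{t,i}=u_{t,i}^\top c_t+\xi_{t,i},\qquad i=1,\dots,n,
$$
where $u_{t,i}^\top$ are the rows of $U_t\in\mathbb R^{n\times r}$. Entry $i$ is revealed when $b_{t,i}=1$. The algorithm has a discount factor $\lambda=1-h\in(0,1)$. We collect the problem parameters in a single number
$$
\Lambda\ge\max\{2,\ r,\ \log(n/h)\}.
$$

**Assumption 2.1.**

1. The matrices $U_0,U_1,\dots$ are deterministic, with $U_t^\top U_t=nI$, $|u_{t,i}|\le\Lambda$ and $|u_{t,i}-u_{t-1,i}|\le\Delta$.
2. The $c_t$ are identically distributed, with $|c_t|\le\Lambda$ and $\Sigma:=\mathbb E c_tc_t^\top\succeq\Lambda^{-1}I$.
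3. The noise satisfies $\mathbb E\xi_{t,i}=0$ and $|\xi_{t,i}|\le\sigma\le\Lambda$.
4. The $b_{t,i}$ are Bernoulli$(p)$. All $c_t$, $\xi_{t,i}$, $b_{t,i}$ and the initialization are independent.

The bound on $|u_{t,i}|$ is the usual incoherence condition. The noise in an entry may be as large as the signal.

### 2.2 PETRELS

The estimate $W_t\in\mathbb R^{n\times r}$ has rows $w_{t,i}^\top$.

**Algorithm 1 (PETRELS).** Draw $w_{0,i}\sim N(0,I_r)$ independently and set $R_{0,i}=(p/h)I_r$. For $t=1,2,\dots$:

1. Let $a_t$ be the minimum-norm minimizer of $\sum_i b_{t,i}(x_{t,i}-w_{t-1,i}^\top a)^2$.
2. For every $i$, set
$$
R_{t,i}=\lambda R_{t-1,i}+b_{t,i}a_ta_t^\top,\qquad
w_{t,i}=w_{t-1,i}+b_{t,i}(x_{t,i}-w_{t-1,i}^\top a_t)R_{t,i}^{-1}a_t.
$$

Multiplying the last update by $R_{t,i}$ gives
$$
R_{t,i}w_{t,i}=\lambda R_{t-1,i}w_{t-1,i}+b_{t,i}x_{t,i}a_t. \tag{1}
$$
As long as the minimizers in step 1 are unique, the algorithm commutes with every invertible change of basis
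$$
(w_i,R_i,a)\mapsto(Kw_i,\ K^{-\top}R_iK^{-1},\ K^{-\top}a). \tag{2}
$$

## 3 Convergence of PETRELS

**Assumption 3.1.** For a sufficiently large absolute constant $A$,
$$
pn\ge\Lambda^A,\qquad h\le p\Lambda^{-A},\qquad \Delta\le h\Lambda^{-A}.
$$

Thus each vector reveals enough entries, each coordinate is seen often enough within the memory window $1/h$, and the subspace moves little within that window.

The analysis uses three scales,
$$
\gamma_0=\Lambda^{-A_1},\qquad L=\Lambda^{A_2},\qquad \varepsilon=\Lambda^{-A/3}.
$$
The absolute constants $A_1,A_2,A$ are chosen in this order, each sufficiently large given the previous ones. The letter $C$ denotes a power of $\Lambda$ whose exponent is absolute and does not depend on $A_1,A_2,A$. Put
$$
\omega_t=h\lambda^{-t},\qquad \tau_t=\lambda^{-t}=1+\sum_{s\le t}\omega_s.
$$
Let $T_1$ and $T_2$ be the first times at which $\tau_t\ge L^5$ and $\tau_t\ge L^6$, respectively. The two stages below belong to the analysis only.

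**Stage I: leaving the random start.** Write $u_i=u_{0,i}$ and decompose
$$
w_{0,i}=Z^\top u_i+g_i,\qquad Z=n^{-1}U_0^\top W_0.
$$
The entries of $Z$ are independent $N(0,1/n)$ variables, $Z$ is independent of $(g_i)$, and $\sum_i g_iu_i^\top=0$. Since $n\ge\varepsilon^{-3}$, Gaussian tail bounds show that with probability at least $1-e^{-3\Lambda}$ we have $|Z|\le\varepsilon$ and
$$
\max_i|g_i|\le4\Lambda,\qquad \Big|n^{-1}\sum_i g_ig_i^\top-I\Big|\le\varepsilon. \tag{3}
$$
For $P\in\mathbb R^{r\times r}$, define $S(P)=(I+P^\top P)^{1/2}$ and $\phi(P)=\operatorname{tr}S(P)$. Set
$$
P_t=Z+\sum_{s\le t}\omega_sc_sa_s^\top,\qquad
X_t=Z+\sum_{s\le t}\omega_s\Sigma\nabla\phi(P_{s-1}),\qquad
E_t=P_t-X_t.
$$
The first proposition shows that the small matrix $P_t$ approximately determines the whole state.

**Proposition 3.2 (Reduction).** Suppose Assumptions 2.1 and 3.1 hold. Fix $(g_i)$ as above satisfying (3), and fix distinct $Z,Z'$ of norm at most $\varepsilon$. Run the algorithm from both starting points on the same data, and mark the second run by primes. With probability at least $1-e^{-1/(2\varepsilon)}$, for all $t\le T_2$ and all $i$, both runs satisfy
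$$
|E_t|+\big|w_{t,i}-S(P_t)^{-1}(g_i+P_t^\top u_i)\big|+\big|\tau_t(h/p)R_{t,i}-S(P_t)\big|\le\sqrt\varepsilon, \tag{4}
$$
and
$$
|E_t-E_t'|\le\sqrt\varepsilon\,\max_{s\le t}|P_s-P_s'|. \tag{5}
$$

The error in (4) can be much larger than the initial overlap. It is (5) that allows us to use the randomness of $Z$.

Call the state at time $t$ **$\gamma$-aligned** if some invertible $K$ satisfies
$$
\max_i|Kw_{t,i}-u_{t,i}|\le\gamma,\qquad
\max_i\big|(h/p)K^{-\top}R_{t,i}K^{-1}-\Sigma\big|\le\sqrt{\gamma_0}.
$$

**Proposition 3.3 (Escape).** Under Assumptions 2.1 and 3.1, the state at time $T_2$ is $\gamma_0$-aligned with probability at least $1-e^{-2\Lambda}$.

**Stage II: contraction in a moving basis.** Define
$$
\nu=\sigma\sqrt{\frac hp}+\frac{\sigma^2}{pn}+\frac\Delta h,\qquad N=\lceil4/h\rceil.
$$

**Proposition 3.4 (Contraction).** Suppose Assumptions 2.1 and 3.1 hold, and the state at time $t_0$ is $\gamma$-aligned with $\gamma\le\gamma_0$. With conditional probability at least $1-e^{-3\Lambda}$,
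$$
\operatorname{dist}(W_t,U_t)\le C(\gamma+\nu)\qquad\text{for }t_0\le t\le t_0+N,
$$
and the state at time $t_0+N$ is $(\lambda^{N/2}\gamma+C\nu)$-aligned.

The two stages combine to give the main result.

**Theorem 3.5 (Convergence from a Random Start).** There are absolute constants $A$ and $B$ for which the following holds. Under Assumptions 2.1 and 3.1, with probability at least $1-e^{-\Lambda}$, Algorithm 1 satisfies
$$
\operatorname{dist}(W_t,U_t)\le\Lambda^B\left(\lambda^{t/2}+\sigma\sqrt{\frac hp}+\frac{\sigma^2}{pn}+\frac\Delta h\right)
\qquad\text{for all }t\le e^\Lambda.
$$

**Remark 3.6.** The first term is the forgetting of the initialization. The second is the statistical error of a regression with about $p/h$ effective observations. The third comes from noise in the estimated factors, and the fourth is the lag behind the moving subspace. When $h=(p\Delta^2/\sigma^2)^{1/3}$ is admissible, the second and fourth terms both equal $(\sigma^2\Delta/p)^{1/3}$.

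**Corollary 3.7 (Noiseless Recovery).** In Theorem 3.5, let $\sigma=\Delta=0$, $h=p\Lambda^{-A}$ and $\vartheta\in(0,1)$. Then $\operatorname{dist}(W_t,U_0)\le\vartheta$ whenever
$$
2p^{-1}\Lambda^A\log(\Lambda^B/\vartheta)\le t\le e^\Lambda.
$$
The expected number of entries observed before this range begins is $O(n\Lambda^A\log(\Lambda/\vartheta))$.

For bounded rank, coherence and condition number, one may take $\Lambda=O(\log n)$. The number of entries is then within a polylogarithmic factor of $r(n-r)$, the number of degrees of freedom.

Our last result shows that the probability in Theorem 3.5 cannot be raised to one, even asymptotically in $t$.

**Theorem 3.8 (No Almost Sure Global Convergence).** Let $n\ge2$, $r=1$, $u_{t,i}=1$, $c_t\in\{-1,1\}$ and $\xi_{t,i}=0$. Suppose $0<h<p(1-p)$. There is a $\theta_*$ such that, if
$$
w_{0,1}>\theta_*\qquad\text{and}\qquad w_{0,i}\in(-1,-\tfrac12)\ \text{ for all }i\ge2,
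$$
then with probability at least $1/2$ the span of $W_t$ converges to the first coordinate axis. On this event, $\operatorname{dist}(W_t,U_0)\to\sqrt{1-1/n}$.

A Gaussian initialization falls in this open set with positive probability. For $p\le1/2$, the condition on $h$ follows from Assumption 3.1.

## 4 Conclusion

PETRELS recovers and tracks a subspace from a random start with high probability, even when each vector reveals only polylogarithmically many entries. It need not do so almost surely. The proof controls the Lipschitz constant of the subsampling error, so that error never has to be compared with the initial overlap.

## 5 Limitations

The exponents $A$ and $B$ are large, and we have not optimized them. In particular, the dependence on the rank and the condition number is polynomial rather than sharp. We assume a known rank, bounded independent data and uniform sampling. The initial Gram matrices are set at their steady-state scale $p/h$.

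## Appendix A: Proofs

Throughout, $\beta_{t,i}=b_{t,i}/p$ and $\tau_*=2L^6$. We have $\tau_{T_2}\le\tau_*$ and $hT_2\le\tau_*$. By Assumption 3.1, each of $1/(pn)$, $h/p$ and $\Delta/h$ is at most $\varepsilon^3$.

### A.1 Auxiliary Lemmas

**Lemma A.1.** Let $D_s$ be real martingale differences with $|D_s|\le m\kappa$, whose conditional variances sum to at most $m^2\kappa$. For $0<q\le1/\kappa$,
$$
\mathbb P\Big(\max_t\Big|\sum_{s\le t}D_s\Big|>3m\sqrt{q\kappa}\Big)\le2e^{-q}.
$$

*Proof.* Freedman's (1975) inequality bounds the probability of exceeding $x$ by $2\exp\{-x^2/(2m\kappa x+2m^2\kappa)\}$. Substitute $x=3m\sqrt{q\kappa}$. ∎

We apply this lemma entrywise to vectors and matrices.

**Lemma A.2.**

1. The $2r\times r$ matrix $Q(P)=\binom{I}{P}S(P)^{-1}$ has orthonormal columns and is $1$-Lipschitz in $P$.
2. The function $\phi$ is convex, $\nabla\phi(P)=PS(P)^{-1}$ is $1$-Lipschitz, and $\operatorname{tr}\nabla^2\phi(P)\ge(1+\sigma_{\min}(P)^2)^{-3/2}$.
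3. The maps $X\mapsto(X^\top X)^{1/2}$, $X\mapsto(XX^\top)^{1/2}$ and $P\mapsto S(P)$ are $\sqrt2$-Lipschitz.

*Proof.* Write $J=\binom IP=QS$ and $\Omega=Q^\top dQ$. Differentiation gives
$$
\Omega S+S\Omega=Q^\top dJ-dJ^\top Q,\qquad (I-QQ^\top)dQ=(I-QQ^\top)dJ\,S^{-1}.
$$
Since $S\succeq I$, these imply $|dQ|\le|dJ|$, which proves part 1.

The function $\phi$ is the nuclear norm of $J$, so it is convex. Its gradient is the lower block of $Q$. If $(v_1,v_2)$ is a singular pair of $P$ with singular value $s$, the second derivative of $\phi$ along $v_1v_2^\top$ is $(1+s^2)^{-3/2}$. This proves part 2.

Part 3 is the inequality of Araki and Yamagami (1981), applied to $X$, $X^\top$ and $J$. ∎

### A.2 Proof of Proposition 3.2

We bound sizes and differences together. Let $\delta_t=\max_{s\le t}|P_s-P_s'|>0$. For a quantity with values $f$ and $f'$ in the two runs, define the *pair norm*
$$
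[\![f]\!]_t=\max\{|f|,|f'|\}+|f-f'|/\delta_t.
$$
It is submultiplicative and nonincreasing in $t$. For data common to both runs, it is the ordinary norm. If $|f^{-1}|,|f'^{-1}|\le m$, then $[\![f^{-1}]\!]_t\le m+m^2[\![f]\!]_t$.

Lemma A.1 extends to this norm. Suppose $(D_s,D_s')$ are martingale differences with at most $r^2$ entries, $[\![D_s]\!]_{s-1}\le m\kappa$, and the conditional second moments of $[\![D_s]\!]_{s-1}$ sum to at most $m^2\kappa$. Apply the lemma to $D_s$, $D_s'$ and $\tilde D_s=(D_s-D_s')/\delta_{s-1}$. The weights $\delta_{s-1}/\delta_t$ are nondecreasing in $s$ and lie in $[0,1]$, so summation by parts gives
$$
\Big|\sum_{s\le t}\frac{D_s-D_s'}{\delta_t}\Big|\le2\max_{j\le t}\Big|\sum_{s\le j}\tilde D_s\Big|.
$$
Hence $[\![\sum_{s\le t}D_s]\!]_t\le9rm\sqrt{q\kappa}$ for all $t$, except with probability $6r^2e^{-q}$. We always take $\kappa=\varepsilon^3$ and $q=1/\varepsilon$, so that $\sqrt{q\kappa}=\varepsilon$.

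In this subsection only, $O(x)$ denotes a quantity whose pair norm is at most $(\Lambda\tau_*)^kx$ for an absolute constant $k$. For $A$ large, every $O(\varepsilon)$ term below has pair norm at most $\sqrt\varepsilon/3$.

Define
$$
G_t=n^{-1}\sum_iw_{t,i}w_{t,i}^\top,\qquad V_t=n^{-1}\sum_iw_{t,i}u_i^\top.
$$
Call $t$ *regular* if $\max_i[\![w_{t,i}]\!]_t\le11\Lambda$ and $[\![G_t-I]\!]_t\le1/2$. By (3) and $|Z|,|Z'|\le\varepsilon$, time $0$ is regular and $G_0=I+O(\varepsilon)$. Let $\bar t$ be the smaller of $T_2$ and the first irregular time. All martingales are stopped at $\bar t$, and all estimates are for $t\le\bar t$.

**Step 1: the estimated factors.** The normal equations are
$$
\Big(n^{-1}\sum_i\beta_{t,i}w_{t-1,i}w_{t-1,i}^\top\Big)a_t=n^{-1}\sum_i\beta_{t,i}x_{t,i}w_{t-1,i}.
$$
Condition on the past and on $c_t$. Both sums then have independent terms of size $O(1/(pn))$ and total variance $O(1/(pn))$, measured in $[\![\cdot]\!]_{t-1}$. Their means are $G_{t-1}$ and $V_{t-1}c_t+O(\Delta T_2)$, and $\Delta T_2=O(\varepsilon)$.

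By Lemma A.1, both sums are within $O(\varepsilon)$ of their means, and $n^{-1}\sum_i\beta_{t,i}\le2$. Since $t-1$ is regular,
$$
a_t=\bar a_t+O(\varepsilon),\qquad \bar a_t:=G_{t-1}^{-1}V_{t-1}c_t=O(1). \tag{6}
$$

**Step 2: the row regressions.** Put $\hat R_{t,i}=\tau_t(h/p)R_{t,i}$ and $M_t=I+\sum_{s\le t}\omega_sa_sa_s^\top$. The update and (1) give
$$
\hat R_{t,i}=I+\sum_{s\le t}\omega_s\beta_{s,i}a_sa_s^\top,\qquad
\hat R_{t,i}w_{t,i}=w_{0,i}+\sum_{s\le t}\omega_s\beta_{s,i}x_{s,i}a_s.
$$
The vector $\bar a_s$ depends on neither the mask nor the noise of round $s$. Therefore
$$
\sum_s\omega_s(\beta_{s,i}-1),\qquad
\sum_s\omega_s(\beta_{s,i}-1)\bar a_s\bar a_s^\top,\qquad
\sum_s\omega_s(\beta_{s,i}x_{s,i}-u_{s,i}^\top c_s)\bar a_s
$$
are martingales. Their increments and total variances are $O(h/p)$, so each is $O(\varepsilon)$.

In particular, $\sum_s\omega_s\beta_{s,i}=O(1)$. We may thus replace $\bar a_s$ by $a_s$, and $u_{s,i}$ by $u_i$, at cost $O(\varepsilon)$. This yields
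$$
\hat R_{t,i}=M_t+O(\varepsilon),\qquad \hat R_{t,i}w_{t,i}=g_i+P_t^\top u_i+O(\varepsilon).
$$
By (6), $M_t$ and $P_t$ are $O(1)$. Also $\hat R_{t,i},M_t\succeq I$. Hence
$$
\hat R_{t,i}^{-1}=M_t^{-1}+O(\varepsilon),\qquad w_{t,i}=M_t^{-1}(g_i+P_t^\top u_i)+O(\varepsilon). \tag{7}
$$

**Step 3: $G_t$ is nearly conserved.** Let $\rho_{t,i}=x_{t,i}-w_{t-1,i}^\top a_t=O(1)$. Then
$$
w_{t,i}-w_{t-1,i}=\omega_t\beta_{t,i}\rho_{t,i}\hat R_{t,i}^{-1}a_t,\qquad
\sum_i\beta_{t,i}\rho_{t,i}w_{t-1,i}=0,
$$
where the second identity restates the normal equations.

Expand $G_t-G_{t-1}$. The terms linear in the row increments would vanish if every $\hat R_{t,i}^{-1}$ were replaced by $M_t^{-1}$. By (7), they are $O(\omega_t\varepsilon)$. The quadratic term is $O(\omega_t^2/p)=O(\omega_t\varepsilon)$. Summing over time gives $G_t=I+O(\varepsilon)$.

**Step 4: identifying $M_t$.** Substitute (7) into the definition of $G_t$, and use (3) and $\sum_ig_iu_i^\top=0$. This gives
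$$
G_t=M_t^{-1}S(P_t)^2M_t^{-1}+O(\varepsilon),
$$
so $M_t^2-S(P_t)^2=O(\varepsilon)$ by Step 3.

The linear map $D\mapsto M_tD+DS(P_t)$ sends $M_t-S(P_t)$ to this difference. It is symmetric, has eigenvalues at least $2$, and is $O(1)$. Its inverse is therefore $O(1)$, and $M_t=S(P_t)+O(\varepsilon)$. Consequently,
$$
\begin{aligned}
\hat R_{t,i}&=S(P_t)+O(\varepsilon),\\
w_{t,i}&=S(P_t)^{-1}(g_i+P_t^\top u_i)+O(\varepsilon),\\
G_t^{-1}V_t&=\nabla\phi(P_t)^\top+O(\varepsilon).
\end{aligned} \tag{8}
$$
The main term for $w_{t,i}$ equals $Q(P_t)^\top\binom{g_i}{u_i}$. By Lemma A.2 and the definition of $\delta_t$, its pair norm is at most $10\Lambda$. Thus $\bar t$ is regular, and so $\bar t=T_2$.

**Step 5: the reduced recursion.** By (6) and (8),
$$
E_t=\sum_{s\le t}\omega_s(c_sc_s^\top-\Sigma)\nabla\phi(P_{s-1})+O(\varepsilon).
$$
The sum is a martingale with increments and total variance $O(h)$. Hence $E_t=O(\varepsilon)$. Together with (8), this proves (4) and (5).

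Lemma A.1 was used at most $C(n+T_2)$ times, and $n+T_2\le2\tau_*e^\Lambda$. The total failure probability is therefore at most $e^{-1/(2\varepsilon)}$. ∎

### A.3 Proof of Proposition 3.3

Fix $(g_i)$ satisfying (3). Call a starting point $Z$ *stuck* if $\sigma_{\min}(X_t)\le L$ for all $t\le T_1$.

**Step 1: a lattice of starting points.** Let $\eta=\varepsilon e^{-2\Lambda^2\tau_*}/(4r)$. For $o\in[0,\eta)^{r\times r}$, let $\mathcal N_o$ be the set of points of $o+\eta\mathbb Z^{r\times r}$ with norm at most $\varepsilon$. It has at least two and at most $(9re^{2\Lambda^2\tau_*})^{r^2}$ points.

The upper bound does not depend on $\varepsilon$. Hence, for fixed $o$, (4) and (5) hold for all pairs in $\mathcal N_o$ with probability at least $1-e^{-1/(4\varepsilon)}$. Steps 2 and 3 take place on this event.

**Step 2: the error is a Lipschitz function of the current point.** We have
$$
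X_t=X_{t-1}+\omega_t\Sigma\nabla\phi(X_{t-1}+E_{t-1}).
$$
For two lattice points, put $y_t=|\Sigma^{-1/2}(X_t-X_t')|$ and $\bar y_t=\max_{s\le t}y_s$. Since $\Sigma\preceq\Lambda^2I$, (5) gives $\delta_t\le\Lambda\bar y_t+\sqrt\varepsilon\,\delta_t$. Thus
$$
|E_t-E_t'|\le2\Lambda\sqrt\varepsilon\,\bar y_t.
$$
For fixed $E$, the map $X\mapsto X+\omega_t\Sigma\nabla\phi(X+E)$ does not decrease distances in the norm $|\Sigma^{-1/2}\cdot|$, because $\nabla\phi$ is monotone. Since $\nabla\phi$ is also $1$-Lipschitz,
$$
y_t\ge y_{t-1}-\Lambda\omega_t|E_{t-1}-E_{t-1}'|\ge y_{t-1}-2\Lambda^2\sqrt\varepsilon\,\omega_t\bar y_{t-1}.
$$
Sum from the time at which $\bar y_t$ is attained. This gives $y_t\ge(1-2\Lambda^2\tau_*\sqrt\varepsilon)\bar y_t\ge\bar y_t/2$, and therefore
$$
|E_t-E_t'|\le C\sqrt\varepsilon\,|X_t-X_t'|.
$$

So $E_t=e_t(X_t)$ for a single $C\sqrt\varepsilon$-Lipschitz function $e_t$, defined on the positions of the lattice runs at time $t$. Extend each coordinate to $\mathbb R^{r\times r}$ with the same Lipschitz constant, and truncate it to $[-\sqrt\varepsilon,\sqrt\varepsilon]$. The extension is $C\sqrt\varepsilon$-Lipschitz and satisfies $|e_t|\le1$. Define
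$$
\Psi_t(X)=X+\omega_t\Sigma\nabla\phi\big(X+e_{t-1}(X)\big).
$$
These maps reproduce every lattice run. Each differs from the identity by a map with Lipschitz constant at most $2\Lambda^2\omega_t\le1/2$, so each is a bi-Lipschitz bijection.

**Step 3: volume expansion.** Almost everywhere, $D\Psi_t=I+\omega_t\Sigma\,\nabla^2\phi\,(I+De_{t-1})$. Left multiplication by $\Sigma$ is a symmetric operator with eigenvalues at least $1/\Lambda$. Lemma A.2 therefore gives
$$
\log\det D\Psi_t(X)\ge\frac{\omega_t}{\Lambda}\Big(1+\sigma_{\min}\big(X+e_{t-1}(X)\big)^2\Big)^{-3/2}-C\omega_t(\sqrt\varepsilon+\omega_t). \tag{9}
$$

Let $\mathcal B$ be the union of the cubes $Z+[0,\eta)^{r\times r}$ over stuck $Z\in\mathcal N_o$. For $t\le T_1$, the composition $\Psi_t\circ\dots\circ\Psi_1$ is $e^{2\Lambda^2\tau_*}$-Lipschitz. By the choice of $\eta$, every trajectory from $\mathcal B$ stays within distance $1$ of a stuck run. Along such a trajectory, the singular value in (9) is at most $L+2$.

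Bi-Lipschitz maps preserve null sets, so the chain rule holds almost everywhere. The log-Jacobian of $\Psi_{T_1}\circ\dots\circ\Psi_1$ on $\mathcal B$ is thus at least
$$
\frac{L^5-1}{8\Lambda L^3}-1\ge\frac{L^2}{10\Lambda}.
$$
Since $|\nabla\phi|\le\sqrt r$, the image of $\mathcal B$ lies in a cube of side $CL^6$. The change of variables formula yields
$$
\eta^{r^2}\,\#\{Z\in\mathcal N_o:Z\text{ is stuck}\}=\operatorname{vol}(\mathcal B)\le(CL^6)^{r^2}e^{-L^2/(10\Lambda)}.
$$

**Step 4: averaging over the lattice.** The density of $Z$ is at most $n^{r^2/2}$, and $\eta^{r^2}\#\mathcal N_o\le1$. Taking the expectation over the data and integrating over $o$, we get
$$
\mathbb P(|Z|\le\varepsilon,\ Z\text{ is stuck})\le n^{r^2/2}\Big[(CL^6)^{r^2}e^{-L^2/(10\Lambda)}+e^{-1/(4\varepsilon)}\Big]\le e^{-3\Lambda}.
$$
The last inequality uses $r\le\Lambda$ and $\log n\le\Lambda$.

**Step 5: alignment.** With probability at least $1-e^{-2\Lambda}$, the actual run satisfies (3) and (4) and is not stuck. Then $\sigma_{\min}(X_{t_1})>L$ for some $t_1\le T_1$.

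Write $X_t=H_tO_t$, where $H_t=(X_tX_t^\top)^{1/2}$ and $O_t$ is orthogonal. We have $\nabla\phi(X_t)=H_t(I+H_t^2)^{-1/2}O_t$. If $H_{t-1}\succeq LI$, it follows that $|\nabla\phi(P_{t-1})-O_{t-1}|\le C/L$, and so
$$
|X_t-(H_{t-1}+\omega_t\Sigma)O_{t-1}|\le C\omega_t/L.
$$
By Lemma A.2, $|H_t-H_{t-1}-\omega_t\Sigma|\le C\omega_t/L$. In particular $H_t\succeq H_{t-1}$, so the estimate holds for all $t_1<t\le T_2$.

Summing, and using $|H_{t_1}|+\tau_{t_1}\le CL^5$, gives $|H_{T_2}/\tau_{T_2}-\Sigma|\le C/L$. Put $O=O_{T_2}$. Since $S(X_{T_2})=O^\top(I+H_{T_2}^2)^{1/2}O$, (4) implies
$$
|Ow_{T_2,i}-u_i|\le C/L,\qquad |(h/p)OR_{T_2,i}O^\top-\Sigma|\le C/L.
$$
Finally, $|u_{T_2,i}-u_i|\le\Delta T_2\le1/L$. For $A_2$ large, the state is $\gamma_0$-aligned with $K=O$. ∎

### A.4 Proof of Proposition 3.4

Shift time so that $t_0=0$, and use (2) to take $K=I$. This is legitimate because all least squares problems have unique solutions on the event constructed below. Write
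$$
u_i=u_{0,i},\qquad \tilde R_{t,i}=(h/p)R_{t,i},\qquad v_{t,i}=w_{t,i}-u_i,\qquad Y_t=n^{-1}\sum_iv_{t,i}u_i^\top.
$$
In this subsection, $O(x)$ means norm at most $Cx$.

Put $\varepsilon_0=\sqrt{\gamma_0}$ and $\Gamma=C_1(\gamma+\nu)$, where $C_1\ge1$ is a power of $\Lambda$ fixed in Step 3. The constants in the $O(\cdot)$ terms do not depend on $C_1$. We choose $A_1$ after $C_1$, so we may assume $\nu\le\gamma_0$ and $\Gamma\le2C_1\gamma_0\le\varepsilon_0$. Abbreviate $\chi=\varepsilon_0\Gamma+\nu$.

Let $\bar t$ be the smaller of $N$ and the first time at which $\max_i|v_{t,i}|>\Gamma$. All estimates are for $t\le\bar t$, and we use Lemma A.1 with $q=20\Lambda$.

**Step 1: one round.** Let $\hat G_t=n^{-1}\sum_i\beta_{t,i}w_{t-1,i}w_{t-1,i}^\top$. Call the mask at time $t$ *good* if
$$
n^{-1}\sum_i\beta_{t,i}\le2,\qquad \hat G_t=I+O(\varepsilon_0),\qquad
n^{-1}\sum_i\beta_{t,i}w_{t-1,i}v_{t-1,i}^\top=Y_{t-1}^\top+O(\varepsilon_0\Gamma).
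$$
By Lemma A.1, a mask fails to be good with conditional probability at most $6r^2e^{-q}$.

For a good mask, substitute $u_{t,i}=w_{t-1,i}-v_{t-1,i}+O(\Delta/h)$ into the normal equations. We obtain $a_t=a_t^\circ+\zeta_t$, where $a_t^\circ$ does not depend on the current noise and
$$
a_t^\circ=c_t-Y_{t-1}^\top c_t+O(\chi),\qquad
\zeta_t=\hat G_t^{-1}n^{-1}\sum_i\beta_{t,i}\xi_{t,i}w_{t-1,i}.
$$
We have $\zeta_t=O(\sigma)$. Averaging over the noise alone gives $\mathbb E\zeta_t=0$, while $\mathbb E\zeta_t\zeta_t^\top$ and $\mathbb E\xi_{t,i}\zeta_t$ are $O(\sigma^2/(pn))$.

Let $z_{t,i}=(x_{t,i}-u_i^\top a_t)a_t$, and let $\mathbb E_t$ condition on the past and the current mask. For a good mask, it follows that
$$
\begin{aligned}
a_ta_t^\top&=O(1),&\qquad \mathbb E_ta_ta_t^\top&=\Sigma+O(\Gamma),\\
z_{t,i}&=O(\Gamma+\sigma),&\qquad \mathbb E_tz_{t,i}&=\Sigma Y_{t-1}u_i+O(\chi).
\end{aligned}
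$$

**Step 2: summing the rounds.** The update and (1) give
$$
\tilde R_{t,i}=\lambda\tilde R_{t-1,i}+h\beta_{t,i}a_ta_t^\top,\qquad
\tilde R_{t,i}v_{t,i}=\lambda\tilde R_{t-1,i}v_{t-1,i}+h\beta_{t,i}z_{t,i}.
$$
For a good mask, decompose
$$
\beta_{t,i}z_{t,i}=\Sigma Y_{t-1}u_i+(\beta_{t,i}-1)\Sigma Y_{t-1}u_i+\beta_{t,i}(z_{t,i}-\mathbb E_tz_{t,i})+\beta_{t,i}O(\chi).
$$
The second term is a martingale difference. So is the third, once it is set to zero for masks that are not good.

Since $hN\le5$ and $\lambda^{-N}\le e^5$, Lemma A.1 bounds their sums with weights $h\lambda^{-s}$ by $O((\Gamma+\sigma)\sqrt{h/p})=O(\chi)$. It also gives $\sum_{s\le N}h\beta_{s,i}=O(1)$. We treat $\beta_{t,i}a_ta_t^\top$ in the same way.

Because $n+N\le6e^\Lambda$, with probability at least $1-e^{-3\Lambda}$ all masks are good and all these bounds hold. On this event, with $\bar Y_t=\sum_{s\le t}h\lambda^{t-s}Y_{s-1}$,
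$$
\tilde R_{t,i}-\Sigma=\lambda^t(\tilde R_{0,i}-\Sigma)+O\big(\Gamma+\sqrt{h/p}\big), \tag{10}
$$
$$
\tilde R_{t,i}v_{t,i}=\lambda^t\tilde R_{0,i}v_{0,i}+\Sigma\bar Y_tu_i+O(\chi).
$$
By (10), $\tilde R_{t,i}=\Sigma+O(\varepsilon_0)$. Hence
$$
v_{t,i}=\lambda^tv_{0,i}+\bar Y_tu_i+O(\chi). \tag{11}
$$

**Step 3: the shift of the basis.** Multiply (11) by $u_i^\top$ and average over $i$. This gives $Y_t=\lambda^tY_0+\bar Y_t+O(\chi)$, and therefore
$$
\bar Y_t=\lambda\bar Y_{t-1}+hY_{t-1}=\bar Y_{t-1}+h\lambda^{t-1}Y_0+O(h\chi).
$$
Summing and substituting into (11), we obtain
$$
w_{t,i}=\big(I+(1-\lambda^t)Y_0\big)u_i+\lambda^tv_{0,i}+O(\chi). \tag{12}
$$
In particular, $|v_{t,i}|\le C(\gamma+\nu)+C\varepsilon_0\Gamma$. Choose $C_1\ge2C$, and then $A_1$ so large that $C\varepsilon_0\le1/2$. Then $\max_i|v_{\bar t,i}|\le\Gamma$, so $\bar t=N$. Since $U_t^\top U_t=nI$, we also have
$$
\operatorname{dist}(W_t,U_t)\le n^{-1/2}|W_t-U_t|\le\Gamma+\Delta N\le C(\gamma+\nu).
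$$

The term involving $Y_0$ in (12) does not decay, but it is a change of basis common to all rows. Take $K'=(I+(1-\lambda^N)Y_0)^{-1}=I+O(\gamma)$. Since $e^{-3}\le\lambda^{N/2}\le e^{-2}$, for $A_1$ large we have
$$
|K'w_{N,i}-u_{N,i}|\le2\lambda^N\gamma+C\chi\le\lambda^{N/2}\gamma+C\nu.
$$
Finally, (10) gives
$$
|K'^{-\top}\tilde R_{N,i}K'^{-1}-\Sigma|\le e^{-4}\varepsilon_0+C\big(\Gamma+\sqrt{h/p}\big)\le\varepsilon_0,
$$
because $\Gamma\le2C_1\varepsilon_0^2$. ∎

### A.5 Proofs of Theorem 3.5 and Corollary 3.7

Apply Proposition 3.3, and then apply Proposition 3.4 on consecutive windows of length $N$ starting at $T_2$. At most $e^\Lambda$ windows are needed. The total failure probability is at most $e^{-2\Lambda}+e^\Lambda e^{-3\Lambda}\le e^{-\Lambda}$.

The alignment levels satisfy $\gamma_{j+1}=\lambda^{N/2}\gamma_j+C\nu$. For $A$ large we have $C\nu\le\gamma_0/2$, so they remain at most $\gamma_0$. They also satisfy $\gamma_j\le\lambda^{jN/2}+2C\nu$. Since $\lambda^{-T_2}\le2L^6$,
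$$
\operatorname{dist}(W_t,U_t)\le C(L^3\lambda^{t/2}+\nu)\qquad\text{for }T_2\le t\le e^\Lambda.
$$
For $t<T_2$, the same bound holds because $L^3\lambda^{t/2}\ge1$. This proves the theorem. The corollary follows from $\lambda^{t/2}\le e^{-ht/2}$. ∎

### A.6 Proof of Theorem 3.8

The sign of $c_t$ cancels in the updates, so assume $c_t=1$. Put
$$
s_{t,i}=R_{t,i}w_{t,i},\qquad m_t=\max_{i\ge2}|w_{t,i}|,\qquad \theta_t=w_{t,1}/m_t.
$$
Take $\theta_*\ge4n$. A *crossing* occurs when some $w_{t,i}$ with $i\ge2$ becomes nonnegative.

**Step 1: monotonicity before a crossing.** By (1), $s_{t,i}=\lambda s_{t-1,i}+b_{t,i}a_t$. An observed coordinate is therefore replaced by the average of its old value and $1/a_t$, with weights $\lambda R_{t-1,i}$ and $a_t^2$.

Suppose there has been no crossing and $\theta_{t-1}\ge4n$. In a round with at least one observation,
$$
a_t=\frac{\sum_ib_{t,i}w_{t-1,i}}{\sum_ib_{t,i}w_{t-1,i}^2}.
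$$
There are two cases.

- If coordinate $1$ is observed, then $1/(2w_{t-1,1})\le a_t\le1/w_{t-1,1}$.
- Otherwise, $-m_{t-1}\le1/a_t<0$.

Thus, until a crossing, $w_{t,1}$ is nondecreasing, $m_t$ is nonincreasing, and $\theta_t\ge\theta_*$.

**Step 2: growth of the ratio.** Jensen's inequality gives $R_{t,i}w_{t,i}^2\le\lambda R_{t-1,i}w_{t-1,i}^2+1$. For $i\ge2$, the initial value is at most $1/h$, so $|s_{t,i}w_{t,i}|\le1/h$. In a fully observed round without a crossing,
$$
|w_{t,i}|=\frac{\lambda|s_{t-1,i}|-a_t}{\lambda R_{t-1,i}+a_t^2}\le|w_{t-1,i}|\big(1-ha_t|w_{t-1,i}|\big).
$$
Hence $1/|w_{t,i}|\ge1/|w_{t-1,i}|+ha_t$ for every $i\ge2$, and $\theta_t\ge\theta_{t-1}+h/2$. Let $F_t$ count the fully observed rounds up to time $t$. Before a crossing,
$$
\theta_t\ge\theta_*+hF_t/2. \tag{13}
$$

**Step 3: the probability of a crossing.** Suppose the first crossing occurs at time $t$ in coordinate $i$. Let $j<t$ be the last round in which $i$ was observed and $1$ was not, with $j=0$ if there is none. Put $j_-=\max\{j-1,0\}$, so that $F_j=F_{j_-}$.

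We have $s_{j,i}\le-1/(4m_{j_-})$. This follows from Step 1 when $j\ge1$, and from the initial conditions and $p>h$ when $j=0$. The later rounds add at most $1/(hw_{j_-,1})$ to $s_{t,i}$. By (13), the crossing therefore requires
$$
\lambda^{t-j}\le\frac4{h(\theta_*+hF_j/2)}. \tag{14}
$$

Each round observes $i$ but not $1$ with probability $p(1-p)$, independently of the past. Put
$$
\alpha=\frac{\log(1-p(1-p))}{\log\lambda},
$$
which exceeds $1$ because $h<p(1-p)$. Given the masks up to time $j$, a gap long enough for (14) has probability at most the right side of (14) raised to the power $\alpha$.

For each $k$, the expected number of times $j$ with $F_j=k$ is $p^{-n}$. A union bound over $i$ and $j$ gives
$$
\mathbb P(\text{a crossing ever occurs})\le np^{-n}\sum_{k\ge0}\left(\frac4{h(\theta_*+hk/2)}\right)^\alpha.
$$
Since $\alpha>1$, this is at most $1/2$ for $\theta_*$ large. Almost surely $F_t\to\infty$. If there is no crossing, (13) then gives $\theta_t\to\infty$, and the span of $W_t$ converges to the first coordinate axis. ∎
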